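# MINIMUM ENTROPY IDENTIFICATION OF GRAMMARS AND THE RANGE OF THE POTENTIAL

Claude

*Autonomous unpublished manuscript*

*Abstract: In the Gibbsian model of Collet, Galves and Lopes, one potential defines a Gibbs state for every grammar on a lexicon of θ letters. We show that a single potential of finite range can give all these states arbitrarily prescribed entropies, each strictly between zero and the topological entropy. As θ diverges, the least range for which the attainable entropy vectors contain an open set is asymptotic to θ³/(27 log₂θ). The same asymptotics holds for the range needed to produce every unambiguous limiting behaviour of the Minimum Entropy learner, if entropy comparisons must hold with a margin between exp(−e^θ) and 4^(−θ²). Without a margin we determine this range asymptotically within a factor 2.*

*key words: grammar identification, Gibbs states, entropy, flexibility, finite range potentials.*
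*AMS Subject Classification: 37D35, 37B10, 05C20*
*Condensed title: Range of the potential*

## 1. INTRODUCTION

This paper asks how much control a potential has over a learner who chooses grammars by minimizing entropy. In mathematical terms, we restrict one potential to all the mixing one-step subshifts of finite type on a given alphabet, and we ask which relations hold among the entropies of the resulting Gibbs states. The present section is informal, and precise statements are given in the next one.

Collet, Galves and Lopes 1995 model a grammar by an incidence matrix and prosody by a Hölder potential. A child hears a sample of the Gibbs state of the parental grammar. Under their Minimum Entropy Procedure, the child adopts the grammar of least entropy among those compatible with the sample. They prove that for small potentials the entropy increases with the grammar, so that the parental grammar is recovered. They also prove that, for a given pair of nested grammars, a suitable potential reverses the order of the two entropies. This is their mechanism for language change. Their potential rewards one periodic orbit, and on a lexicon of θ letters it can be taken to depend on θ+1 consecutive letters.

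Their potential is chosen after the pair, whereas in the model one prosody acts on all grammars at once. Consistency conditions between different changes might therefore be expected, all the more since they show that the pressure always increases with the grammar. We prove that the entropies can nevertheless be prescribed independently of one another. For instance, there is one prosody under which the entropy decreases strictly whenever the grammar is enlarged.

Our main result gives the price of this freedom. For large θ, the entropies can be varied independently in some open set once the potential sees slightly more than θ³/(27 log₂θ) consecutive letters, and they cannot if it sees slightly fewer. Roughly speaking, a stretch of speech of that length must be able to indicate which grammar is being spoken. The hardest grammars have many transitions but little entropy, and the constant 1/27 comes from an extremal problem for them.

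The question is in the spirit of Katok's flexibility program. The closest results we know in the Thermodynamic Formalism are those of Kucherenko and Quas 2022 and of Hou, Lin and Tian 2026. They prescribe the pressure along a linear family of continuous potentials on a single shift. Here the potential is fixed, the shift varies, and the range is the quantity to be determined. Like Kucherenko and Quas, we assign values to the potential on disjoint subshifts and make it drop sharply elsewhere.

Our count of grammars of low entropy rests on a variant of the theorem of Bermond, Germa, Heydemann and Sotteau 1980, which bounds the number of edges of a strongly connected graph without short cycles. The last section uses the method of counting sign patterns due to Warren 1968 and to Karpinski and Macintyre 1997.

## 2. DEFINITIONS AND RESULTS

The lexicon is $\Lambda=\{1,\dots,\theta\}$, with $\theta\ge2$. A grammar is a primitive matrix indexed by $\Lambda$ with entries 0 or 1, and $\mathcal G$ is the set of grammars. We regard a grammar $G$ as a directed graph, with $|G|$ edges, and write $G\le G'$ if every edge of $G$ is an edge of $G'$. A word is admissible for $G$ if it is a walk in $G$. The infinite walks form the language $L(G)$, whose topological entropy is $h_{\rm top}(G)$. Logarithms without a subscript are natural.

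For a Hölder function $\phi$ on $\Lambda^{\mathbb N}$, the Gibbs state $\mu_\phi^G$ is the unique invariant probability $\nu$ on $L(G)$ which maximizes $h(\nu)+\int\phi\,d\nu$. It is ergodic and has full support (Bowen 1975). We write

$$h_G(\phi)=h(\mu_\phi^G),\qquad H(\phi)=(h_G(\phi))_{G\in\mathcal G}\in\mathbb R^{\mathcal G}.$$

A potential has **range** $m$ if it depends only on the first $m$ letters. We always take $m\ge2$, and write $\phi(w)$ for $w\in\Lambda^m$. Let $w^-$ and $w^+$ be the prefix and the suffix of $w$ of length $m-1$. Let $M_G$ be the matrix indexed by the admissible words of length $m-1$ whose nonzero entries are $M_G(w^-,w^+)=e^{\phi(w)}$, for $w$ admissible. It is primitive. Denote by $e^P$ its Perron root, and by $u,v$ positive left and right eigenvectors with $\sum_a u(a)v(a)=1$.

It is classical (see Parry and Pollicott 1990) that $\mu=\mu_\phi^G$ is then a Markov measure of order $m-1$, and that for admissible $w$

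$$\mu([w])=e^{-P}u(w^-)e^{\phi(w)}v(w^+)=\frac{\partial P}{\partial\phi(w)}.\tag{1}$$

With $\psi(x)=-x\log x$, we have

$$h_G(\phi)=P-\sum_{w\in\Lambda^m}\mu([w])\phi(w)=\sum_{w\in\Lambda^m}\psi(\mu([w]))-\sum_{a\in\Lambda^{m-1}}\psi(\mu([a])).\tag{2}$$

In particular $h_G$ is a smooth function of the numbers $\phi(w)$.

One always has $0<h_G(\phi)\le h_{\rm top}(G)$. Our first theorem says that every interior point of this box is attained.

**Theorem A.** *Let $\theta\ge2$, and let $0<t_G<h_{\rm top}(G)$ for every $G\in\mathcal G$. There is a potential $\phi$ of finite range such that $h_G(\phi)=t_G$ for all $G\in\mathcal G$.*

We now turn to the learner. The Minimum Entropy set $\mathcal E_\phi^n(\underline x)$ consists of the grammars $G'$ which minimize $h_{G'}(\phi)$ among those for which $x_0\cdots x_{n-1}$ is admissible. For $\mu_\phi^G$ almost every $\underline x$, the edges occurring in $\underline x$ are exactly those of $G$. Hence, for large $n$, the set $\mathcal E_\phi^n(\underline x)$ consists of the minimizers of $h_{G'}(\phi)$ over $G'\ge G$.

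Given a total order on $\mathcal G$, let $F(G)$ be the first grammar in this order among those $\ge G$. We call the maps $F$ obtained in this way **learning maps**. If the limiting sets of a potential are all singletons, they define a learning map, as one sees by ordering the grammars by entropy.

We say that $\phi$ **produces $F$ with margin** $\delta\ge0$ if

$$h_{G'}(\phi)>h_{F(G)}(\phi)+\delta\qquad\text{whenever } G'\ge G \text{ and } G'\ne F(G).$$

For $\delta=0$ we simply say that $\phi$ produces $F$. This means that, for every parental grammar $G$, the Minimum Entropy sets converge almost surely to $\{F(G)\}$.

**Corollary B.** *Every learning map is produced by a potential of finite range. In particular, any set $\mathcal S\subset\mathcal G$ containing the grammar with all entries equal to 1 is, for some potential, exactly the set of grammars which are correctly identified in the limit.*

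Indeed, it suffices to choose in Theorem A small values $t_G$ which increase along the given order. For the second assertion, list first the elements of $\mathcal S$ by increasing number of edges, and then the other grammars.

The next two theorems concern the range. Put

$$m_\theta=\frac{\theta^3}{27\log_2\theta}.$$

**Theorem C.** *For every $0<\epsilon<1$, the following holds for all sufficiently large $\theta$.*

*(i) If $m\ge(1+\epsilon)m_\theta$, every point of $(0,\theta^{-5})^{\mathcal G}$ equals $H(\phi)$ for some potential $\phi$ of range $m$.*

*(ii) If $m\le(1-\epsilon)m_\theta$, the vectors $H(\phi)$, with $\phi$ of range $m$, form a set of Lebesgue measure zero in $\mathbb R^{\mathcal G}$.*

The learner only compares entropies, and a set of measure zero could still contain vectors with every ordering of the coordinates. The obstruction for the learner therefore needs a separate proof. Let $R(\theta,\delta)$ be the least $m$ such that every learning map is produced with margin $\delta$ by some potential of range $m$.

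**Theorem D.** *As $\theta$ diverges,*

$$R(\theta,\delta)=(1+o(1))\,m_\theta\qquad\text{uniformly for}\quad \exp(-e^\theta)\le\delta\le4^{-\theta^2},$$

*and*

$$\left(\tfrac12-o(1)\right)m_\theta\le R(\theta,0)\le(1+o(1))\,m_\theta .$$

No bound on the size of the potential is assumed in these theorems. We do not know whether the factor $1/2$ can be removed.

## 3. PROOF OF THEOREM A

Theorem A and the first part of Theorem C both follow from a lemma which turns disjoint sets of words into potentials.

A **code** of range $m$ is a family of pairwise disjoint sets $V_G\subset\Lambda^{m-1}$, $G\in\mathcal G$, with the following property. The subshift $X_G$ of sequences all of whose subwords of length $m-1$ belong to $V_G$ is nonempty, and the edges occurring in each of its elements are exactly those of $G$. In particular $X_G\subset L(G)$.

**Lemma 1.** *Given a code of range $m$ and numbers $0<t_G<h_{\rm top}(X_G)$, there is a potential $\phi$ of range $m$ with $h_G(\phi)=t_G$ for all $G$.*

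**Proof.** Consider the graph with vertex set $\Lambda^{m-1}$ in which each $w\in\Lambda^m$ is an edge from $w^-$ to $w^+$. Its simple cycles have length at most $n=\theta^{m-1}$. For each $G$ choose a simple cycle $\gamma_G$ with vertices in $V_G$. For $\tau\in[0,1]^{\mathcal G}$ define

$$\Phi_\tau(w)=\begin{cases}|G|&\text{if $w$ is an edge of $\gamma_G$},\\ |G|-\tau_G&\text{if $w$ is any other edge with both ends in $V_G$},\\ -n\theta^2&\text{if no $V_G$ contains both ends of $w$.}\end{cases}$$

Fix $G$, and let $\gamma$ be a simple cycle made of words admissible for $G$. If $\gamma$ has an edge of the third kind, the mean of $\Phi_\tau$ along $\gamma$ is negative. Otherwise, by disjointness, $\gamma$ lies in a single set $V_{G'}$. Its periodic sequence then contains every edge of $G'$, so $G'\le G$. If $G'\neq G$, the mean is at most $|G|-1$.

Thus the mean is always at most $|G|$. It equals $|G|$ for $\gamma=\gamma_G$, and it is at most $|G|-1/n$ if $\tau_G=1$ and $\gamma\ne\gamma_G$.

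Let $\beta>0$ and $\mu=\mu^G_{\beta\Phi_\tau}$. By invariance the numbers $\mu([w])$ form a circulation. They are therefore a convex combination of the uniform distributions on the edges of such cycles $\gamma$. In particular $\int\Phi_\tau\,d\mu\le|G|$.

Suppose $\tau_G=0$. Then $\Phi_\tau=|G|$ on $X_G$. Comparing $\mu$ with a measure of maximal entropy on $X_G$ in the variational principle, we get

$$h(\mu)\ge h_{\rm top}(X_G)>t_G.$$

Suppose $\tau_G=1$. Comparing $\mu$ with the periodic measure of $\gamma_G$, we get $\int\Phi_\tau\,d\mu\ge|G|-\beta^{-1}\log\theta$. Hence the cycles other than $\gamma_G$ have total weight at most $n\beta^{-1}\log\theta$. The last expression in (2) is continuous in the numbers $\mu([w])$ and vanishes at the uniform distribution on a simple cycle. Therefore $h(\mu)<t_G$ for large $\beta$, uniformly in the other coordinates of $\tau$.

Fix $\beta$ large enough for all $G$. The continuous function $\tau\mapsto h_G(\beta\Phi_\tau)-t_G$ is positive on the face $\tau_G=0$ of the cube and negative on the face $\tau_G=1$. By the Poincaré–Miranda Theorem these functions have a common zero. ∎

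To prove Theorem A, let $V_G$ be the set of words of length $m-1$ in which exactly the edges of $G$ occur. These sets are disjoint.

Choose a closed walk in $G$, of $q$ steps and based at the letter 1, which uses every edge. Consider the sequences which alternate this walk with arbitrary closed walks of $n$ steps based at 1. They belong to $X_G$ as soon as $m\ge n+2q+2$, and then

$$h_{\rm top}(X_G)\ge\frac{\log (G^n)_{11}}{n+q}.$$

Since $G$ is primitive, the right side tends to $h_{\rm top}(G)$ as $n$ diverges. For large $m$ we thus have a code with $h_{\rm top}(X_G)>t_G$ for all $G$, and Lemma 1 applies. ∎

## 4. PROOF OF THEOREM C

We first count the grammars of small entropy (Proposition 4). This count allows us to choose a short code at random (Lemma 5), which proves (i). An explicit family of grammars (Lemma 6) then proves (ii).

Let $\lambda$ and $v$ be the Perron root and a positive right eigenvector of $G$. The Parry chain of $G$ moves along the edge $i\to j$ with probability $\pi_{ij}=v_j/(\lambda v_i)$. The product of these probabilities along a cycle $\gamma$ of length $|\gamma|$ is $\lambda^{-|\gamma|}$.

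**Lemma 2.** *Every grammar satisfies $h_{\rm top}(G)\ge\theta^{-1}\log2$. If $h_{\rm top}(G)\le h$, then*

$$\sum_\gamma|\gamma|\,e^{-h|\gamma|}\le\theta,\tag{3}$$

*where the sum runs over the simple cycles of $G$.*

**Proof.** The simple cycles through a letter $i$ are distinct first return paths of the Parry chain. Hence $\sum_{\gamma\ni i}\lambda^{-|\gamma|}\le1$, and summing over $i$ gives (3). Since $G$ is primitive, some letter has two outgoing edges. It lies on two simple cycles, so $2\lambda^{-\theta}\le1$. ∎

Fix an integer $g\ge3$, and call an edge of $G$ **long** if every closed walk through it has at least $g$ steps. We write $x_+=\max(x,0)$.

**Lemma 3.** *There is a family of at most $\theta^{7\theta}$ sets of unordered pairs of letters, each of cardinality at most $\frac12(\theta+3-g)_+^2+2\theta$, with the following property. For every grammar, one of these sets contains $\{i,j\}$ for all the long edges $i\to j$.*

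**Proof.** Call a set of letters strong if it induces a strongly connected subgraph of $G$. Singletons count as strong. Starting from $\Lambda$, pass repeatedly to a maximal proper strong subset until a singleton is reached.

Let $A\subset A'$ be two consecutive sets of this chain. Choose a walk

$$a\to y_1\to\cdots\to y_r\to b,\qquad a,b\in A,\quad y_i\in A'\setminus A,$$

with $r\ge1$ minimal. The $y_i$ are distinct, and the maximality of $A$ gives $A'=A\cup\{y_1,\dots,y_r\}$. The minimality of $r$ shows that among the $y_i$ only $y_1$ receives edges from $A$, and only $y_r$ sends edges to $A$. It also excludes edges $y_i\to y_j$ with $j>i+1$.

Let $T$ be the union of these walks over the whole chain. It has at most $2\theta$ edges, and its restriction to each set of the chain is strongly connected. We list all the pairs joined by an edge of $T$.

At the step $A\subset A'$, put $n=|A|$ and let $\rho$ be the directed distance in the restriction of $T$ to $A$. We will cover the remaining long edges which lie in $A'$ but not in $A$ by listing at most

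$$\sum_{k=n+1}^{n+r}(k+2-g)_+\tag{4}$$

further pairs.

*Case $r\ge2$.* A long edge $y_r\to z$ with $z\in A$ satisfies $\rho(z,a)\ge g-r-1$. For every integer $k$, at least $\min(n,k)$ letters $z\in A$ satisfy $\rho(z,a)<k$. Hence there are at most $(n+r+1-g)_+$ candidates for $z$. Using $\rho(b,z)$, we obtain the same bound for the long edges $z\to y_1$. We list these candidate pairs, which are accounted for by the last two terms of (4).

A long edge $y_j\to y_i$ with $i\le j$ satisfies $j-i+1\ge g$. This leaves no candidate if $j\le2$, and at most $(j+1-g)_+\le(n+j-g)_+$ candidates for each $3\le j\le r$. We list these too. They are accounted for by the other terms of (4).

*Case $r=1$.* Write $y=y_1$. If no long edge joins $y$ and $A$, we list nothing.

Suppose that some long edge goes from $y$ to $A$. Choose $w,z\in A$ such that $y\to w$ is long, $z\to y$ is an edge, and $\rho(w,z)$ is minimal. Then $\rho(w,z)\ge g-2$. Take the lexicographically first path realizing $\rho(w,z)$. It has at least $g-3$ interior vertices. For each such vertex $x$, minimality shows that $x\to y$ is not an edge and that $y\to x$ is not a long edge. We list the pairs formed by $y$ and the other letters of $A$. There are at most $n+3-g$ of them, as required by (4).

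If long edges go only from $A$ to $y$, the same argument applies with $z\to y$ long and $y\to w$ an edge.

Loops are never long, so all long edges have been covered. Summing (4) over the chain gives $\sum_{k=2}^\theta(k+2-g)_+\le\frac12(\theta+3-g)_+^2$.

Finally, the list is determined by an ordering of the letters, its division into steps, the pair $(a,b)$ of each step, and the pair $(w,z)$ of each step, if any. The number of possibilities is at most $\theta!\,2^\theta\,\theta^{2\theta}(\theta^2+1)^\theta\le\theta^{7\theta}$. ∎

Let $N(h)$ be the number of grammars with $h_{\rm top}(G)\le h$.

**Proposition 4.** *As $\theta$ diverges, uniformly for $h\ge\theta^{-1}\log 2$,*

$$N(h)\le\exp\big((1+o(1))\,m_\theta h\big).$$

**Proof.** Write $h=\eta\,\theta^{-1}\log\theta$, so that $m_\theta h=\frac{\eta}{27}\theta^2\log2$. If $\eta\ge27$, the bound $N(h)\le2^{\theta^2}$ is enough.

Suppose $\eta\le1/2$. Every edge lies on a simple cycle, so (3) gives $|G|\le\theta e^{h\theta}\le\theta^{3/2}$. Thus $N(h)\le\exp(O(\theta^{3/2}\log\theta))$, while $m_\theta h$ is at least of order $\theta^2/\log\theta$.

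Now let $1/2\le\eta\le27$ and $h_{\rm top}(G)\le h$. Define long edges using

$$g=\left\lfloor h^{-1}\log(\theta^2/\log\theta)\right\rfloor=(2/\eta+o(1))\,\theta .$$

Call an edge *rare* if $\pi_{ij}<\theta^{-1/2}$. At most $\theta^{3/2}$ edges are not rare. A simple cycle $\gamma$ with $k$ rare edges satisfies $e^{-h|\gamma|}\le\lambda^{-|\gamma|}\le\theta^{-k/2}$, whence $k\le2\eta|\gamma|/\theta$. By (3), the number of rare edges which are not long is at most

$$\frac{2\eta}{\theta}\sum_{|\gamma|<g}|\gamma|\le2\eta\,e^{hg}\le\frac{54\,\theta^2}{\log\theta}.$$

So all but $o(\theta^2)$ edges of $G$ are both rare and long. There are $2^{o(\theta^2)}$ possibilities for the set of exceptional edges.

Since $\lambda\le\theta^{27/\theta}$, a rare edge $i\to j$ satisfies $v_j<\lambda\theta^{-1/2}v_i<v_i$ for large $\theta$. An ordering of the letters by the values of $v$ therefore fixes the direction of every rare edge. Consequently $G$ is determined by its exceptional edges, this ordering, one of the sets of Lemma 3, and a subset of that set. We obtain

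$$N(h)\le 2^{\left(\frac12(1-2/\eta)_+^2+o(1)\right)\theta^2}.$$

The inequality $x(1-x)_+^2\le4/27$, at $x=2/\eta$, reads $\frac12(1-2/\eta)_+^2\le\eta/27$. This concludes the proof. ∎

**Lemma 5.** *Let $0<\epsilon<1$ and $m=\lceil(1+\epsilon)m_\theta\rceil$. For large $\theta$ there is a code of range $m$ with $h_{\rm top}(X_G)\ge\theta^{-5}$ for all $G$.*

**Proof.** We treat the grammars one at a time, in order of nondecreasing topological entropy. Let $G$ be the current one and $h=h_{\rm top}(G)$. All estimates will be uniform in $G$.

The entries of $G^{\theta^2-1}$ add up to at least $e^{(\theta^2-1)h}$. Hence there are letters $a,b$ such that the set $\mathcal B$ of admissible words of length $\theta^2$ beginning with $a$ and ending with $b$ satisfies

$$\log|\mathcal B|\ge(\theta^2-1)h-2\log\theta=(1-o(1))\,\theta^2h\ge\theta/2.\tag{5}$$

Here we used Lemma 2.

Choose words $c_1,\dots,c_{\theta^2}$, of at most $2\theta$ letters each, such that every $bc_ia$ is admissible and every edge of $G$ occurs inside some $c_i$. This is possible because any letter can be reached from any letter by a walk of between 1 and $\theta$ steps.

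Fix two distinct words $B^0,B^1\in\mathcal B$, and choose the blocks $B_2,\dots,B_{\theta^2}$ independently and uniformly in $\mathcal B$. Put

$$U^\alpha=B^\alpha c_1B_2c_2\cdots B_{\theta^2}c_{\theta^2},\qquad\alpha=0,1.$$

These words have a common length $p$, with $\theta^4\le p\le2\theta^4$, and they are admissible when read cyclically. By a *window* we mean a cyclic subword of $U^0$ or $U^1$ of length $m-2$. Its *phase* is its starting position in $\mathbb Z/p\mathbb Z$. We claim that with positive probability:

(a) windows with different phases are different words;

(b) no window equals a window of a grammar treated earlier.

Every window contains at least $(m-2)/(\theta^2+2\theta)-3=(1-o(1))m/\theta^2$ complete random blocks. By (5), it equals a given word with probability at most $e^{-(1-o(1))mh}$. There are at most $N(h)$ earlier grammars, and every grammar has at most $4\theta^4$ windows. By Proposition 4 and Lemma 2, the probability that (b) fails is at most

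$$16\,\theta^8N(h)\,e^{-(1-o(1))mh}\le16\,\theta^8e^{-(\epsilon-o(1))m_\theta h}=o(1).$$

For (a), consider a window of $U^\alpha$ of phase $i$ and a window of $U^{\alpha'}$ of phase $i+k$, where $k\not\equiv0\pmod p$. Let $J$ be the set of positions of a random block contained in the first window, and condition on all the other blocks. If the two windows are equal, then $U^\alpha_j=U^{\alpha'}_{j+k}$ for every $j\in J$. Moreover $U^\alpha$ and $U^{\alpha'}$ agree on $J$.

The sequence $j,j+k,j+2k,\dots$ eventually leaves $J$, because an arc of at most $p/2$ positions contains no coset of a nontrivial subgroup. Every letter of the block is thus forced to equal a specified letter outside $J$. This has probability at most $1/|\mathcal B|$. So (a) fails with probability at most $4p^2e^{-\theta/2}=o(1)$, and the claim follows.

Fix blocks satisfying (a) and (b), and let $V_G$ be the set of cyclic subwords of length $m-1$ of $U^0$ and $U^1$. By (b) it is disjoint from the earlier sets.

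Let $\underline x\in X_G$. Clearly it uses only edges of $G$. By (a), each of its subwords of length $m-2$ has a unique phase. Two consecutive such subwords form an element of $V_G$, so their phases are consecutive. It follows that $\underline x$ contains all the words $c_i$, hence all the edges of $G$.

Finally, every infinite concatenation of $U^0$ and $U^1$ belongs to $X_G$, since a subword of length $m-1$ meets at most one of the initial blocks $B^\alpha$. Therefore $h_{\rm top}(X_G)\ge p^{-1}\log2\ge\theta^{-5}$. ∎

A potential of range $m$ also has every larger range, so Lemmata 1 and 5 prove part (i).

**Lemma 6.** *For large $\theta$ there are a grammar $G^*$ and a family $\mathcal F$ of $s=2^{(2/9+o(1))\theta^2}$ pairwise incomparable grammars, all smaller than $G^*$, with the following property. If $\kappa>0$ is fixed and $m\le\kappa m_\theta$, the number $d$ of words of length $m$ admissible for $G^*$ satisfies*

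$$d\le s^{\kappa+o(1)}.\tag{6}$$

**Proof.** Let $G^*$ have the forward edges $i\to i+1$, for $1\le i<\theta$, and all the backward edges $j\to i$ with $j-i\ge\theta/3$. Any subgraph containing the forward edges and the two edges $\theta\to1$, $\theta\to2$ is strongly connected and has cycles of lengths $\theta$ and $\theta-1$. It is therefore a grammar.

There are $Q=(2/9+o(1))\theta^2$ other backward edges. Let $\mathcal F$ consist of those subgraphs of the above kind which keep exactly $\lfloor Q/2\rfloor$ of them. Then $2^Q/(Q+1)\le s\le2^Q$.

Suppose that an admissible word of length $m$ uses $k$ backward edges. Its total displacement is greater than $-\theta$ and less than $m-k\theta/3$, so $k\le3m/\theta+3$. The word is determined by its first letter and the ordered list of its backward edges. Hence $d\le\theta^{6m/\theta+8}$, and

$$\log_2d\le\tfrac29\kappa\,\theta^2+8\log_2\theta .\qquad∎$$

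For a potential of range $m$, the entropies $h_G(\phi)$ with $G\le G^*$ depend only on the $d$ values of $\phi$ on the words admissible for $G^*$. If $m\le(1-\epsilon)m_\theta$, then $d<s$ for large $\theta$, by (6). The image of the smooth map $(h_G)_{G\in\mathcal F}:\mathbb R^d\to\mathbb R^s$ then has measure zero, and so does its product with $\mathbb R^{\mathcal G\setminus\mathcal F}$. This proves part (ii). ∎

## 5. PROOF OF THEOREM D

The upper bounds follow from Theorem C. Given a total order, assign the value $t_G=2k\cdot4^{-\theta^2}$ to the $k$-th grammar. Since $k\le2^{\theta^2}$, these values are smaller than $\theta^{-5}$ for large $\theta$. A potential realizing them produces the corresponding learning map with margin $4^{-\theta^2}$.

The lower bounds will follow from a count of sign patterns. We keep the notation of Lemma 6, and consider on $\mathbb R^d$ the $s$ smooth functions

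$$f_G=h_G-h_{G^*},\qquad G\in\mathcal F.$$

**Lemma 7.** *Suppose that every learning map is produced with margin $\delta$ by a potential of range $m$. Then for every $\mathcal A\subset\mathcal F$ there is a point of $\mathbb R^d$ at which $f_G>\delta$ for $G\in\mathcal A$ and $f_G<-\delta$ for $G\in\mathcal F\setminus\mathcal A$.*

**Proof.** List first $\mathcal F\setminus\mathcal A$, then $G^*$, then all the other grammars. The elements of $\mathcal F$ are incomparable. So the resulting learning map sends each element of $\mathcal A$ to $G^*$, and fixes each element of $\mathcal F\setminus\mathcal A$. A potential producing it with margin $\delta$ gives the required point. ∎

The next lemma is the counting argument of Warren 1968, in a form close to that of Karpinski and Macintyre 1997. We include a proof for completeness. Given functions $f_1,\dots,f_s$ on $\mathbb R^d$, a *level set* is a set of the form $\{f_i=c_i,\ i\in I\}$, with $|I|\le d$ and real constants $c_i$.

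**Lemma 8.** *Let $f_1,\dots,f_s$ be smooth functions on $\mathbb R^d$ whose level sets have at most $B$ connected components each. Then at most $B(2s+1)^d$ vectors in $\{-1,1\}^s$ occur as $(\operatorname{sign}f_i(x))_i$.*

**Proof.** Choose one point for each vector which occurs. Take numbers $c_i>0$ smaller than $|f_i|$ at all these points. A smooth image of $\mathbb R^d$ in $\mathbb R^{d+1}$ has measure zero, so we may assume that no $d+1$ equations $f_i=\pm c_i$ with distinct indices have a common solution.

For each vector $\sigma$ which occurs, let $K_\sigma=\{\sigma_if_i\ge c_i\text{ for all }i\}$. These sets are closed, nonempty and disjoint. Choose $x\in K_\sigma$ for which the set $I$ of indices with $f_i(x)=\sigma_ic_i$ has maximal cardinality. Then $|I|\le d$.

Let $Z$ be the component of $x$ in $\{f_i=\sigma_ic_i,\ i\in I\}$. The set $Z\cap K_\sigma$ is closed in $Z$. It is also open in $Z$, since by maximality the remaining inequalities are strict on it. Hence $Z\subset K_\sigma$, and $Z$ determines $\sigma$. There are at most $B\sum_{j\le d}2^j\binom sj\le B(2s+1)^d$ possibilities for $Z$. ∎

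To bound $B$ we use the following consequence of Khovanskii's theory (Khovanskii 1991; Gabrielov and Vorobjov 2004, Corollary 3.3). Consider finitely many real polynomials of degree at most $D$ in $x_1,\dots,x_n,e^{x_1},\dots,e^{x_k}$, where $0\le k\le n$. The number of connected components of their common zero set in $\mathbb R^n$ is at most

$$2^{k^2}(2nD)^{Cn},\tag{7}$$

where $C$ is an absolute constant.

**Lemma 9.** *The level sets of the functions $f_G$ have at most $\exp(O(d^2\log d))$ components. Moreover, for $0<\delta<1$ there are smooth functions $\tilde f_G$, with $|\tilde f_G-f_G|<\delta$ on $\mathbb R^d$, whose level sets have at most $\exp(O(d\log(d/\delta)))$ components. The implied constants are absolute.*

**Proof.** Fix $I\subset\mathcal F$ with $|I|\le d$, and put $I^*=I\cup\{G^*\}$. Each matrix $M_G$ with $G\in I^*$ has at most $d$ rows.

For each $G\in I^*$ introduce an unknown $P_G$, and vectors $u_G,v_G$ whose coordinates are squares of new unknowns. Impose

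$$e^{-P_G}u_GM_G=u_G,\qquad e^{-P_G}M_Gv_G=v_G,\qquad\sum_au_G(a)v_G(a)=1.$$

A nonzero nonnegative eigenvector of a primitive matrix is a Perron vector. So these equations say exactly that $P_G,u_G,v_G$ are as in (1).

By (1) and the first formula in (2), the equations $f_G=c_G$, $G\in I$, are now polynomial, of bounded degree, in the unknowns and the exponentials $e^{\phi(w)}$ and $e^{-P_G}$. The level set is thus the projection of a zero set involving $O(d^2)$ unknowns and at most $2d+1$ exponentials. A projection cannot increase the number of components, and (7) gives the first assertion.

For the second assertion we remove the exponentials. The function $\psi$ is Hölder of exponent $1/2$ on $[0,1]$, so its Bernstein polynomial of degree $D$ approximates it within $O(D^{-1/4})$. Substitute this polynomial for $\psi$ in the last formula of (2), keeping only the at most $2d$ terms indexed by admissible words. For a suitable $D=O((d/\delta)^4)$ we obtain a function $\tilde h_G$ with $|\tilde h_G-h_G|<\delta/2$, which is a polynomial of degree at most $D$ in the numbers $\mu_\phi^G([w])$. Put $\tilde f_G=\tilde h_G-\tilde h_{G^*}$.

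Write $z_w=e^{\phi(w)}$, and let $\chi_G(z,\lambda)$ be the characteristic polynomial of $M_G$. Its total degree is at most $d$. The Perron root is simple, so (1) gives

$$\mu_\phi^G([w])=-\frac{z_w\,\partial_{z_w}\chi_G}{\lambda\,\partial_\lambda\chi_G}$$

at that root, with a nonzero denominator.

Introduce one unknown $\lambda_G$ for each $G\in I^*$. After clearing denominators, the equations $\tilde f_G=c_G$ become polynomial of degree $O(Dd)$ in $z$ and the $\lambda_G$. Add the equations $\chi_G(z,\lambda_G)=0$. To ensure that $z_w>0$, substitute $z_w=\xi_w^2$ and add the equations $\xi_w\zeta_w=1$. This defines a real algebraic set $Y$ in at most $3d+1$ unknowns. By (7) with $k=0$, it has at most $\exp(O(d\log(d/\delta)))$ components.

Let $Y_0$ be the part of $Y$ where every $\lambda_G$ is the Perron root. It is closed in $Y$ by continuity, and open in $Y$ because these roots are simple. Hence it is a union of components of $Y$. The continuous map $\phi(w)=\log\xi_w^2$ sends $Y_0$ onto the level set, and the second assertion follows. ∎

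We can now finish the proof of Theorem D. Fix $\kappa>0$, and suppose that $m=R(\theta,\delta)\le\kappa m_\theta$.

If $\delta=0$, Lemma 7 shows that the functions $f_G$ realize all $2^s$ sign vectors. Lemmata 8 and 9 and inequality (6) then give

$$s=O(d^2\log d+d\log s)\le s^{2\kappa+o(1)}.$$

For $\kappa<1/2$ this is impossible when $\theta$ is large.

If $\exp(-e^\theta)\le\delta\le4^{-\theta^2}$, Lemma 7 shows that the functions $\tilde f_G$ realize all $2^s$ sign vectors. Since $\log(1/\delta)\le e^\theta=s^{o(1)}$, we get, uniformly in $\delta$,

$$s=O\big(d\log(sd/\delta)\big)\le s^{\kappa+o(1)}.$$

For $\kappa<1$ this is impossible when $\theta$ is large. ∎
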